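\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\intr}{\operatorname{int}}

\title{Importance sampling for L\'evy processes with concave log-payoffs: duality without moment conditions and second-order optimality for barrier-type options}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the time-dependent Esscher transform as an importance sampling method for options with concave log-payoff, in the large deviations scaling of Genin and Tankov \cite{GT}. Their duality formula for the optimal parameter requires a cumulant generating function with bounded domain. We prove it for every L\'evy process, provided that the log-payoff is bounded below near one path of finite cost and the limiting problem has finite value. An optimal parameter then exists, and all moments of the estimator have the best possible exponential rate. We next suppose that the process is nondegenerate, that the optimal tilt stays in a compact subset of the interior of the domain, and that the log-payoff is a differentiable functional minus a convex barrier or running penalty. In this setting we compute, in any dimension, the term of order $\eps^{-1/3}$ in the logarithm of each moment. We prove that no mixture of absolutely continuous changes of measure with independent increments improves this term. The constant is made explicit for down-and-out Asian puts with strike near the barrier.
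\end{abstract}

\section{Introduction}

The purpose of this paper is to determine, for options with concave log-payoff in exponential L\'evy models, how much variance the Esscher transform removes and whether other state-independent changes of measure can remove more.

Let $X$ be an $\R^n$-valued L\'evy process under the pricing measure $\PP$, and let the asset prices be $S^i_t=S^i_0e^{X^i_t}$. We write a nonnegative pay-off with maturity $T$ as $e^{H(X)}$. As in \cite{GR,GT}, its price is viewed as the value at $\eps=1$ of
$$
\E\big[e^{H(X^\eps)/\eps}\big],\qquad X^\eps_t=\eps X_{t/\eps},\quad 0\le t\le T,
$$
and estimators are compared as $\eps\to0$. If paths are simulated under $\Q\ll\PP$, the $p$-th moment of the importance sampling estimator is
$$
m^\eps_p(\Q)=\E\Big[e^{pH(X^\eps)/\eps}\Big(\frac{d\Q}{d\PP}\Big)^{1-p};\ H(X^\eps)>-\infty\Big],\qquad p\ge1 .
$$
The first moment $m_1^\eps$ is the price and does not depend on $\Q$. For $p>1$, a measure which misses part of the exercise region has $m_p^\eps(\Q)=\infty$. H\"older's inequality gives $m^\eps_p(\Q)\ge (m_1^\eps)^p$, and the ratio $m_2^\eps(\Q)/(m_1^\eps)^2$ governs the number of paths needed for a given relative mean square error.

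The path-dependent Esscher transform is indexed by a vector measure $\theta$ on $(0,T]$:
$$
\frac{d\PP^\theta}{d\PP}=\frac{e^{\langle\theta,X^\eps\rangle/\eps}}{\E[e^{\langle\theta,X^\eps\rangle/\eps}]},\qquad \langle\theta,x\rangle=\int_{(0,T]}x_t\cdot\theta(dt).
$$
Three lines of earlier work bear on its efficiency.
\begin{itemize}
\item The use of concavity to select a change of measure goes back to \cite{GHS} for Gaussian vectors and to \cite{GR} for Brownian paths. Genin and Tankov \cite[Theorem 2]{GT} treat pure jump L\'evy processes with an exponential moment. They reduce the minimization of a proxy for the variance to a dual convex problem, assuming that the cumulant generating function has a bounded domain. This excludes Merton's model, and they suggest in their Remark 1 that the restriction can be lifted. The journal version adds logarithmic optimality among all importance sampling estimators. The bounded domain is retained in the extension to affine models \cite[Theorem 5.4]{GKT}.
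\item When a single exponential tilt is inefficient, a standard remedy is to mix several tilts \cite{SB,CL}. One may also optimize the drift and the jump intensities separately \cite{BLL}. General criteria for logarithmic efficiency are given in \cite{GuT}, and improvements on exponential tilting based on sharp asymptotics are studied in \cite{LRSS}.
\item A path which is pressed against an obstacle produces a cube-root correction to large deviations. See \cite{FS} for the Brownian picture and \cite{OV} for the order of the correction for a random walk above a concave obstacle. Mallein \cite[Theorems 1.6 and 2.1]{Mal} computes the Airy constant for one-dimensional inhomogeneous walks with regular exponential weights.
\end{itemize}

Our first result, Theorem \ref{first.thm}, establishes the duality formula of \cite{GT} with no assumption on the L\'evy process. The log-payoff must be concave and bounded below on a uniform neighbourhood of one path of finite cost, and the value $v$ of the limiting problem must be finite. We show that an optimal parameter $\theta^*$ exists and that the true moments of its estimator have the optimal rate $pv$. Jump diffusions, heavy tails and continuously monitored pay-offs are all allowed.

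Our main contribution, Theorem \ref{second.thm}, is that the same parameter remains optimal at the next order. Here we assume that $X$ is nondegenerate, that the optimal tilt stays away from the boundary of the domain, and that $H$ is a differentiable functional minus a convex barrier or running penalty. We prove that
$$
\log m_p^\eps(\PP^{\theta^*})=pv\,\eps^{-1}-p^{2/3}\,\bar\cE\,\eps^{-1/3}+o(\eps^{-1/3}),
$$
where $\bar\cE$ is a time integral of ground state energies in $\R^n$. We also prove that the \emph{infimum of $m_p^\eps(\Q)$ over all mixtures of absolutely continuous laws with independent increments has the same expansion}. The components may change the drift and the L\'evy measure in any time-dependent way, and the mixing distribution is arbitrary. For $n=1$ and a regular barrier, the expansion under $\PP^{\theta^*}$ is a continuous-time counterpart of Mallein's estimate. To our knowledge, the general constant and the optimality among mixtures are new.

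Section \ref{prel.sec} collects the facts on L\'evy processes that we need. Section \ref{main.sec} states and proves the two theorems, and Section \ref{ex.sec} applies them to specific options. A Brownian estimate is proved in the Appendix.

\section{Pathwise estimates for L\'evy processes}\label{prel.sec}

\paragraph{Spaces and notation}
Let $D$ be the space of c\`adl\`ag paths $x:[0,T]\to\R^n$ with $x_0=0$. It carries the uniform norm $\|\cdot\|$ and the $\sigma$-field generated by the coordinates. The continuous paths form a subspace $C_0$, whose dual is the space $M$ of finite $\R^n$-valued measures on $(0,T]$. We write $\dom f$ for the set where a convex function $f$ is finite. The letter $C$ denotes constants which may change from line to line.

\paragraph{Cumulants and their conjugates}
Let $(A,\nu,\gamma)$ be the triplet of $X$. We call $X$ \emph{nondegenerate} if there is no $u\neq0$ for which $u\cdot X_1$ is a.s.\ constant. Put
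$$
G(\lambda)=\log\E[e^{\lambda\cdot X_1}],\qquad L(u)=\sup_\lambda\{\lambda\cdot u-G(\lambda)\}\ge0,
$$
$$
\Lambda(\theta)=\int_0^TG(\theta([t,T]))\,dt,\qquad I(x)=\int_0^TL(\dot x_t)\,dt,
$$
with $I(x)=\infty$ if $x$ is not absolutely continuous. The function $G$ is convex and lower semicontinuous, with values in $(-\infty,\infty]$. If $X$ is nondegenerate, the equality case of H\"older's inequality shows that $G$, and hence $\Lambda$, is strictly convex on its domain.

\begin{lemma}\label{conj.lm}
For every L\'evy process and every $\theta\in M$,
$$
\eps\log\E[e^{\langle\theta,X^\eps\rangle/\eps}]=\Lambda(\theta)=\sup_{x\in C_0}\{\langle\theta,x\rangle-I(x)\}.
$$
\end{lemma}
\begin{proof}
The variable $\langle\theta,X^\eps\rangle/\eps=\int_0^{T/\eps}\theta([\eps s,T])\cdot dX_s$ is infinitely divisible. Its triplet is the integral over $s$ of the triplets of $\theta([\eps s,T])\cdot X_1$. The first identity, including the infinite case, is therefore the formula for exponential moments in terms of the triplet \cite[Theorem 25.17]{Sato}.

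For absolutely continuous $x$ we have $\langle\theta,x\rangle=\int_0^T\theta([t,T])\cdot\dot x_t\,dt\le\Lambda(\theta)+I(x)$. Conversely, by biconjugation there is a sequence $(u_j)$ in $\dom L$ such that $G(\lambda)=\sup_j\{\lambda\cdot u_j-L(u_j)\}$ for all $\lambda$. Let $\dot x_t$ be the best of $u_1,\dots,u_j$ for $\lambda=\theta([t,T])$, and use monotone convergence as $j\to\infty$.
\end{proof}

When $\Lambda(\theta)<\infty$, the measure $\PP^\theta$ is equivalent to $\PP$. Under it, $X$ has independent increments, Gaussian covariance $A$, and L\'evy measure $e^{\theta([t,T])\cdot u}\nu(du)$ at time $t/\eps$.

\paragraph{A local lower bound}
We shall not use a full large deviations principle. The next bound suffices. Estimates of this kind, and Chebyshev-type inequalities for convex sets of paths, are developed in \cite{BM1,BM2}. We include the proof to show that no moments are needed.

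\begin{lemma}\label{tube.lm}
If $I(x)<\infty$ and $\delta>0$, then
$$\liminf_{\eps\to0}\eps\log\PP[\|X^\eps-x\|<\delta]\ge-I(x).$$
\end{lemma}
\begin{proof}
Polygonal interpolation approximates $x$ uniformly and, by Jensen's inequality, does not increase $I$. By independence of increments it is thus enough to treat $x_t=ut$ with $L(u)<\infty$. Cram\'er's lower bound for open subsets of $\R^n$ holds without moment assumptions \cite[Corollary 6.1.6]{DZ}. Hence, given $\eta>0$, we can choose an integer $j$ and then $N$ such that
$$
\PP\Big[|X_j-ju|<\eta j,\ \sup_{s\le j}|X_s|\le N\Big]\ge e^{-j(L(u)+\eta)}.
$$
If the increments of $X$ satisfy this condition on $\lceil T/(j\eps)\rceil$ consecutive intervals of length $j$, then $\|X^\eps-x\|\le\eta T+\eps(N+j|u|)$. Let $\eps\to0$ and then $\eta\to0$.
\end{proof}

\paragraph{Processes with independent increments}
Two classical facts will be used for the second-order result.
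\begin{itemize}
\item[(F1)] Suppose that $\Q\ll\PP$ and that $X^\eps$ has independent increments under $\Q$. Then it has no fixed jumps, and by Girsanov's theorem its Gaussian part has the same covariance as under $\PP$ \cite[Theorem III.3.24]{JS}. By the L\'evy--It\^o decomposition \cite[Theorem 19.2]{Sato}, its jumps form a Poisson random measure. The Gaussian part, the jumps with sizes in a given set bounded away from $0$, and the rest of the process are independent.
\item[(F2)] Let $W^j$ be square integrable martingales started at $0$, with independent increments and no fixed jumps. Suppose that $\E[\sup_s|\Delta W^j_s|^2]\to0$ and that $\operatorname{Cov}(W^j_s)$ converges for each $s$ to a continuous function of $s$. Then $W^j$ converges in law to the continuous Gaussian martingale with that covariance \cite[Theorem 7.1.4]{EK}.
\end{itemize}

\section{Main results}\label{main.sec}

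Throughout this section, the log-payoff satisfies the following assumption.
\begin{itemize}
\item[(H)] The function $H:D\to[-\infty,\infty)$ is measurable and concave. There are a path $x^\circ$ with $I(x^\circ)<\infty$ and numbers $r>0$, $h^\circ\in\R$ such that $H(x)\ge h^\circ$ whenever $\|x-x^\circ\|\le r$. Moreover,
$$v:=\sup_{x\in C_0}\{H(x)-I(x)\}<\infty.$$
\end{itemize}
The last condition always holds for bounded pay-offs. Concavity gives, for $x,z\in D$ and $0<\delta<1$,
\begin{equation}\label{slater}
H\big((1-\delta)x+\delta x^\circ+z\big)\ge(1-\delta)H(x)+\delta h^\circ\qquad\text{if }\|z\|\le\delta r .
\end{equation}
We define the conjugate of $H$ and the proxy for the variance by
$$
\widehat H(\theta)=\sup_{x\in C_0}\{H(x)-\langle\theta,x\rangle\},\qquad
\Pi(\theta)=\Lambda(\theta)+\sup_{x\in C_0}\{2H(x)-\langle\theta,x\rangle-I(x)\}.
$$
Only continuous paths enter $\widehat H$. It nevertheless controls the pay-off of the jump process, because the jumps occur at random times and disappear on averaging.

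\begin{proposition}\label{as.prop}
For all $\theta\in M$ and $\eps>0$, we have $H(X^\eps)\le\widehat H(\theta)+\langle\theta,X^\eps\rangle$ almost surely.
\end{proposition}
\begin{proof}
Otherwise there are $c>\widehat H(\theta)$ and $N$ such that the event
$$\{H(X^\eps)-\langle\theta,X^\eps\rangle\ge c,\ \|X^\eps\|\le N\}$$
has positive probability. Let $\chi^j$ be the average of $j$ independent copies of $X^\eps$ conditioned on this event, and let $\chi_t=\E[\chi^1_t]$. Since $\chi^1$ is bounded and a.s.\ continuous at each fixed time, $\chi\in C_0$. Averages of i.i.d.\ c\`adl\`ag processes with integrable norm converge uniformly to their mean a.s.\ \cite{RR}, so $\|\chi^j-\chi\|\to0$.

By concavity, $H(\chi^j)\ge c+\langle\theta,\chi^j\rangle$. Apply \eqref{slater} with $x=\chi^j$ and $z=(1-\delta)(\chi-\chi^j)$, and let $j\to\infty$:
$$
H\big((1-\delta)\chi+\delta x^\circ\big)\ge(1-\delta)(c+\langle\theta,\chi\rangle)+\delta h^\circ .
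$$
The path on the left is continuous, so $\widehat H(\theta)\ge(1-\delta)c+\delta(h^\circ-\langle\theta,x^\circ\rangle)$. This is impossible for small $\delta$.
\end{proof}

\begin{theorem}\label{first.thm}
Let $X$ be any L\'evy process and let (H) hold.
\begin{itemize}
\item[i.] We have
\begin{equation}\label{dual}
\min_{\theta\in M}\Pi(\theta)=2\min_{\theta\in M}\{\widehat H(\theta)+\Lambda(\theta)\}=2v .
\end{equation}
Both minima are attained, and every minimizer $\theta^*$ of $\widehat H+\Lambda$ minimizes $\Pi$. If $X$ is nondegenerate, each problem has exactly one minimizer.
\item[ii.] For such a $\theta^*$ and every $\eps>0$, the estimator $e^{H(X^\eps)/\eps}\,d\PP/d\PP^{\theta^*}$ is a.s.\ at most $e^{v/\eps}$. For every $p\ge1$,
$$
\lim_{\eps\to0}\eps\log m^\eps_p(\PP^{\theta^*})=\lim_{\eps\to0}\eps\log\inf_{\Q\ll\PP}m_p^\eps(\Q)=pv .
$$
\end{itemize}
\end{theorem}

\begin{proof}
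Step 1. The Fenchel--Rockafellar theorem \cite[Theorem 1.12]{Br} states that
$$\inf(f_1+f_2)=\max_\theta\{-f_1^*(-\theta)-f_2^*(\theta)\}$$
for convex functions on a normed space, provided that $f_1$ is continuous at a point where both are finite. A concave function which is bounded below on a ball is continuous at its centre. We may therefore take $f_1=-H$ and $f_2=I$ on $C_0$. With Lemma \ref{conj.lm}, this gives $v=\min(\widehat H+\Lambda)$. The inequality $\langle\theta,x\rangle\le\Lambda(\theta)+I(x)$ yields
$$
2v\le\Pi(\theta)\le2\big(\widehat H(\theta)+\Lambda(\theta)\big),
$$
which proves \eqref{dual} and shows that $\theta^*$ minimizes $\Pi$.

Step 2. Let $X$ be nondegenerate and let $\Pi(\theta)=2v$. The same duality theorem, applied to $2H-\langle\theta,\cdot\rangle$, provides $\mu\in M$ such that
$$
2v=2\widehat H\Big(\frac{\theta+\mu}2\Big)+\Lambda(\theta)+\Lambda(\mu)\ge2v+\Lambda(\theta)+\Lambda(\mu)-2\Lambda\Big(\frac{\theta+\mu}2\Big).
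$$
Strict convexity forces $\mu=\theta$. Thus $\theta$ minimizes the strictly convex function $\widehat H+\Lambda$, and uniqueness follows for both problems.

Step 3. The estimator equals $\exp\{(H(X^\eps)-\langle\theta^*,X^\eps\rangle+\Lambda(\theta^*))/\eps\}$. By Proposition \ref{as.prop} it is at most $e^{v/\eps}$. Hence
$$
(m_1^\eps)^p\le\inf_\Q m_p^\eps(\Q)\le m_p^\eps(\PP^{\theta^*})\le e^{pv/\eps}.
$$
Let $H(x)$ and $I(x)$ be finite. Combining \eqref{slater}, Lemma \ref{tube.lm} for the path $(1-\delta)x+\delta x^\circ$, and the convexity of $I$, we get
$$
\liminf_{\eps\to0}\eps\log m_1^\eps\ge(1-\delta)\big(H(x)-I(x)\big)+\delta\big(h^\circ-I(x^\circ)\big).
$$
Let $\delta\to0$ and take the supremum over $x$.
\end{proof}

\begin{remark}
In \cite[Theorem 2]{GT} the suprema run over paths of bounded variation, and $I$ is replaced by $\bar J(x)=\sup_\theta\{\langle\theta,x\rangle-\Lambda(\theta)\}\le I(x)$. It is assumed there that each such path is a $\sigma(D,M)$-limit of absolutely continuous paths along which $H$ converges. Under this assumption their conjugate is a supremum over absolutely continuous paths, and so is ours, by \eqref{slater}. Their proxy then lies between $\Pi$ and $2(\widehat H+\Lambda)$, so \eqref{dual} gives their identity.

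The local lower bound in (H) follows from the hypotheses of their Proposition 1 and Theorem 2 taken together, unless $H=-\infty$ on all paths of bounded variation. Some condition of this kind is needed. For instance, let $X$ be a one-dimensional variance gamma process, and put $H(x)=\int\phi\,dx$ on paths of bounded variation, where $\phi$ is small, continuous and of infinite variation. The proxy is finite at $\theta=0$, while the conjugate is infinite on all of $M$.
\end{remark}

\paragraph{Optimality at second order}
Let $\theta^*$ be as in Theorem \ref{first.thm}. Write $\PP^*=\PP^{\theta^*}$ and $y_t=\theta^*([t,T])$. From now on we make two further assumptions.
\begin{itemize}
\item[(R)] The process $X$ is nondegenerate, and $\{y_t:0<t\le T\}$ lies in a compact subset of $\intr\dom G$.
\end{itemize}
The condition on $y$ is automatic when $G$ is finite everywhere. Under (R) we put
$$
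x^*_t=\int_0^t\nabla G(y_s)\,ds,\qquad\Sigma_t=\nabla^2G(y_t)=A+\int uu^\top e^{y_t\cdot u}\nu(du).
$$
The matrices $\Sigma_t$ are bounded and uniformly positive definite.
\begin{itemize}
\item[(B)] We have $H(x)=H_0(x)-\int_0^TV(x_t-b_t)\,dt$. Here $b:[0,T]\to\R^n$ is continuous, and $V:\R^n\to(-\infty,\infty]$ is convex and lower semicontinuous. The function $H_0:D\to[-\infty,\infty)$ is concave and finite at $x^*$, and for some $\theta_0\in M$,
$$H_0(x^*+z)=H_0(x^*)+\langle\theta_0,z\rangle+o(\|z\|),\qquad z\in D.$$
\end{itemize}
A knock-out clause corresponds to a function $V$ which vanishes on a closed convex set and is infinite outside it.

Let $\xi=x^*-b$, and let
$$\kappa:=\theta_0-\theta^*=k_t\,dt+\kappa^s$$
be the Lebesgue decomposition of $\theta_0-\theta^*$. This measure is the multiplier associated with $V$, and we assume no regularity for it. Define
$$
U_t(u)=\inf_{\delta>0}\frac{V(\xi_t+\delta u)-V(\xi_t)}{\delta}-k_t\cdot u .
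$$
For a positive definite matrix $\Sigma$ and a Borel function $U:\R^n\to[0,\infty]$, the ground state energy is
$$
\cE(\Sigma,U)=\inf\Big\{\int_{\R^n}\Big(\frac12\nabla f\cdot\Sigma\nabla f+Uf^2\Big)du:\ f\in W^{1,2}(\R^n),\ \int f^2du=1\Big\},
$$
with $\infty\cdot0=0$. The second-order constant will be
$$
\bar\cE=\int_0^T\cE_t\,dt,\qquad\cE_t=\cE(\Sigma_t,U_t).
$$
The next proposition shows that these objects are well defined. Its description of $\kappa$ is a special case of Rockafellar's theory of integral functionals \cite{Ro}; we give a direct proof. Put $g=x^\circ-x^*$ and
\begin{align*}
R(z)&=H(x^*+z)-H(x^*)-\langle\theta^*,z\rangle,\\
\Gamma(z)&=\int_0^T\big(V(\xi_t+z_t)-V(\xi_t)\big)dt-\langle\kappa,z\rangle .
\end{align*}

\begin{proposition}\label{struct.prop}
Let (H), (R) and (B) hold.
\begin{itemize}
\item[i.] $H(x^*)-\langle\theta^*,x^*\rangle=\widehat H(\theta^*)$.
\item[ii.] For a.e.\ $t$ we have $k_t\in\partial V(\xi_t)$, so that $U_t$ is nonnegative, subadditive and positively homogeneous. Moreover $R(z)=-\Gamma(z)+o(\|z\|)$, and
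$$R(z)\le-\int_0^TU_t(z_t)\,dt$$
for every $z\in D$ which is continuous at $T$.
\item[iii.] For a.e.\ $t$, all $|u|\le r/2$ and all $0<\delta\le1$, the point $g_t+u$ lies in $\intr\dom U_t$, and
$$
V(\xi_t+\delta(g_t+u))-V(\xi_t)\le C\delta,\qquad U_t(g_t+u)\le c_t:=C(1+|k_t|).
$$
\item[iv.] The function $t\mapsto\cE_t$ is integrable. For a.e.\ $t$ and all $p>0$ we have $\cE(\Sigma_t,pU_t)=p^{2/3}\cE_t$, and the infimum defining this energy may be taken over $f\in C_c^\infty(\intr\dom U_t)$.
\end{itemize}
\end{proposition}

\begin{proof}
i. Take $x^j\in C_0$ with $H(x^j)-I(x^j)\to v$. The quantities
$$
\widehat H(\theta^*)-H(x^j)+\langle\theta^*,x^j\rangle\quad\text{and}\quad\int_0^T\big(L(\dot x^j_t)+G(y_t)-y_t\cdot\dot x^j_t\big)dt
$$
are nonnegative and have sum $v-H(x^j)+I(x^j)$, so both tend to zero. In the definition of $L$, take $\lambda=y_t+\eta e$ with $|e|=1$ and $\eta$ small. By (R), the last integrand is at least $\eta|\dot x^j_t-\dot x^*_t|-C\eta^2$. As $\eta$ is arbitrary, $\|x^j-x^*\|\to0$. By (B) and Fatou's lemma, $H$ is upper semicontinuous at $x^*$, which proves i.

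ii. For $0<t<T$ and $|u|\le r$, the log-payoff is finite at $x^\circ+u\mathbf 1_{[t,T]}$. Hence $x^\circ_t-b_t+u\in\overline{\dom V}$, and by continuity this holds for all $t\in[0,T]$. It follows that
\begin{equation}\label{compact}
\{\xi_t+g_t+u:\ 0\le t\le T,\ |u|\le r/2\}\ \text{ is a compact subset of }\intr\dom V .
\end{equation}
We have $R(z)+\Gamma(z)=H_0(x^*+z)-H_0(x^*)-\langle\theta_0,z\rangle$ when $\Gamma(z)<\infty$, and $R(z)=-\infty$ otherwise. The right-hand side is $o(\|z\|)$, and it is nonpositive by concavity.

By i, $R\le0$ on $C_0$. Convexity of $\Gamma$ gives $\Gamma(z)\ge\Gamma(\delta z)/\delta\ge o(1)$ as $\delta\to0$, so $\Gamma\ge0$ on $C_0$. Take $z=\phi\,(a-\xi)$, where $a\in\intr\dom V$ and $\phi:[0,T]\to[0,1]$ is continuous with $\phi_0=0$. By convexity of $V$, the measure
$$
\big(V(a)-V(\xi_t)\big)dt-(a-\xi_t)\cdot\kappa(dt)
$$
is nonnegative on $(0,T]$. So are its absolutely continuous and singular parts. Let $a$ run through a countable dense subset of $\intr\dom V$, and then use continuity and convexity. We obtain $k_t\in\partial V(\xi_t)$ for a.e.\ $t$, and, for $|\kappa^s|$-a.e.\ $t$,
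$$
(a-\xi_t)\cdot\frac{d\kappa^s}{d|\kappa^s|}(t)\le0\qquad\text{for all }a\in\overline{\dom V}.
$$
If $z$ is continuous at $T$ and $\Gamma(z)<\infty$, right-continuity gives $\xi_t+z_t\in\overline{\dom V}$ for every $t$. Then $\langle\kappa^s,z\rangle\le0$, and so $\Gamma(z)\ge\int_0^TU_t(z_t)\,dt$.

iii. The function $V$ is bounded on the set in \eqref{compact}, and bounded below on bounded sets. The assertions follow by convexity.

iv. The scaling identity follows by dilating $f$, since $U_t$ is homogeneous. A function $f$ of finite energy vanishes a.e.\ outside the convex cone $\dom U_t$. Its translate by $\eta g_t$ has support in $\intr\dom U_t$, and $U_t(u+\eta g_t)\le U_t(u)+\eta c_t$. Since $U_t$ is continuous in $\intr\dom U_t$, we can truncate and mollify this translate, and then let $\eta\to0$. This proves the claim on test functions. It also shows that one countable family of test functions serves for all $t$, so $\cE_t$ is measurable. A bump function supported within distance $r/2$ of $g_t$ gives $\cE_t\le C+c_t$.
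\end{proof}

\begin{definition}
Let $\mathcal A_\eps$ be the set of probability measures $\Q\ll\PP$ on $\sigma(X^\eps_t:t\le T)$ under which $X^\eps$ has independent increments. A \emph{state-independent sampler} is a mixture $\int\Q_\alpha\,\pi(d\alpha)$ of a measurable family in $\mathcal A_\eps$, where $\pi$ is any probability measure. The set of these samplers is denoted by $\mathcal S_\eps$.
\end{definition}

\begin{theorem}\label{second.thm}
Let (H), (R) and (B) hold. For every $p\ge1$, as $\eps\to0$,
\begin{align*}
\log m_p^\eps(\PP^{\theta^*})&=pv\,\eps^{-1}-p^{2/3}\,\bar\cE\,\eps^{-1/3}+o(\eps^{-1/3}),\\
\log\inf_{\Q\in\mathcal S_\eps}m_p^\eps(\Q)&=pv\,\eps^{-1}-p^{2/3}\,\bar\cE\,\eps^{-1/3}+o(\eps^{-1/3}).
\end{align*}
In particular,
$$
\lim_{\eps\to0}\eps^{1/3}\log\frac{m_2^\eps(\PP^{\theta^*})}{(m_1^\eps)^2}
=\lim_{\eps\to0}\eps^{1/3}\log\inf_{\Q\in\mathcal S_\eps}\frac{m_2^\eps(\Q)}{(m_1^\eps)^2}=(2-2^{2/3})\,\bar\cE .
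$$
\end{theorem}

\begin{remark}
The optimality among mixtures depends on continuous time. For a random walk with finitely many possible steps, every law on its paths is a mixture of absolutely continuous product laws. In our setting the jumps of each component are Poissonian. A component which reproduces the typical quadratic variation must then also reproduce the corresponding Brownian fluctuations. It can only add an independent shift to them, and shifting a potential does not change its ground state energy. Step 4 below makes this precise. The division of time into blocks follows Mogul'ski\u\i\ \cite{Mog} and Mallein \cite{Mal}.
\end{remark}

\begin{proof}
Step 1: rescaling. Let $\eps$ run through an arbitrary sequence tending to zero, and put
$$
w=\eps^{-1/3},\qquad Z=w^2(X^\eps-x^*),\qquad F=\exp\{pw^3R(Z/w^2)\}.
$$
By parts i and ii of Proposition \ref{struct.prop},
\begin{equation}\label{F}
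m_p^\eps(\Q)=e^{pv/\eps}\,\E^*\Big[F\Big(\frac{d\Q}{d\PP^*}\Big)^{1-p}\Big],\qquad
F\le\exp\Big\{-pw\int_0^TU_t(Z_t)\,dt\Big\}\le1\quad\text{a.s.}
\end{equation}
Fix a large integer $\tau$. Divide $(0,T]$ into blocks $\beta=(a,a']$ of length $|\beta|=\tau/w$, except for the last one, whose length lies in $[\tau/w,2\tau/w)$. Let $\beta(t)$ be the block containing $t$, and put $Z^\beta_s=Z_{a+s/w}-Z_a$.

Under $\PP^*$, the process $Z^\beta$ is a martingale with independent increments and covariance $\int_0^s\Sigma_{a+s'/w}\,ds'$. Its Gaussian part has covariance $sA$. Its jumps have the form $u/w$, where $(s,u)$ has intensity $w^2e^{y_{a+s/w}\cdot u}\,ds\,\nu(du)$. By (R), $\E^*\sum_s|\Delta Z^\beta_s|^4=O(w^{-2})$, so the condition on jumps in (F2) holds.

Call $t\in(0,T)$ \emph{regular} if the conclusions of Proposition \ref{struct.prop} hold at $t$, the function $y$ is continuous at $t$, the point $t$ is a Lebesgue point of $s\mapsto\cE_s$ and of $s\mapsto c_s$, and
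\begin{equation}\label{leb}
|\kappa-k_t\,ds|([t-h,t+h])=o(h),\qquad h\to0 .
\end{equation}
Almost every $t$ is regular. For such $t$ and small $\eps$, the block $\beta(t)$ is not the last one.

\medskip
Step 2: a rough lower bound on every block. Fix $\eta\in(0,1)$, and let $O_t$ be the closed ball with centre $\eta g_t$ and radius $\eta r/8$. Note that $Z_0=0\in O_0$. For a path $\zeta$ on $\beta$, put
$$
\Gamma_\beta(\zeta)=w^3\int_\beta\big(V(\xi_t+\zeta_t/w^2)-V(\xi_t)\big)dt-w\int_\beta\zeta_t\cdot\kappa(dt).
$$
Writing $\zeta^u=u+Z-Z_a$, define
$$
q_\eps(\beta)=\inf_{u\in O_a}\E^*\Big[e^{-p\Gamma_\beta(\zeta^u)};\ \sup_\beta|\zeta^u|\le\tau,\ \zeta^u_{a'}\in O_{a'}\Big].
$$
Uniformly on $\{\|Z\|\le\tau\}$ we have $w^3R(Z/w^2)=-\sum_\beta\Gamma_\beta(Z)+o(w)$. Independence of increments therefore gives
\begin{equation}\label{prod}
\E^*[F]\ge e^{-o(w)}\prod_\beta q_\eps(\beta).
\end{equation}

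Consider any time interval of length between $1/w$ and $2/w$, and start $Z$ anywhere in the ball $O$ attached to its left end. We claim that $Z$ stays within $\eta r/2$ of $\eta g$, and ends in the ball attached to the right end, with probability bounded below uniformly for small $\eps$.

If not, choose intervals and starting points along which this probability tends to zero, and rescale the intervals to $[0,1]$. Along a subsequence, their positions, the starting points and, by the Arzel\`a--Ascoli theorem, the covariance functions converge. By (F2) the limit process is a continuous Gaussian martingale whose covariance rate is bounded and uniformly positive definite. Such a process has full support. With positive probability it stays at distance less than $\eta r/16$ from the linear path joining its starting point to the centre of the limiting ball. Since $g$ is uniformly continuous, this contradicts the choice of the sequence.

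If $\zeta$ stays within $\eta r/2$ of $\eta g$ on $\beta$, then $\Gamma_\beta(\zeta)\le C\eta w(|\beta|+|\kappa|(\beta))$ by Proposition \ref{struct.prop}.iii. Cut $\beta$ into intervals as in the claim. For $\tau\ge\|g\|+r$ and small $\eps$ we obtain
\begin{equation}\label{rough}
-\log q_\eps(\beta)\le C_\eta\,w|\beta|+C_1\eta\,w|\kappa|(\beta).
\end{equation}
Here $C_\eta$ does not depend on $\tau$, and $C_1$ depends neither on $\tau$ nor on $\eta$.

\medskip
Step 3: the sharp lower bound. Let $t$ be regular. Let $J\supset O_t$ be a bounded convex open set with $\bar J\subset\intr\dom U_t$. The cone $\intr\dom U_t$ is the increasing union of the open sets $(\intr\dom V-\xi_t)/\delta$ as $\delta\downarrow0$. Hence $\xi_t+\delta\bar J\subset\intr\dom V$ for small $\delta$. For such $\delta$, as $\eps\to0$,
\begin{align*}
w^2\big(V(\xi_s+u/w^2)-V(\xi_s)\big)&\le\frac{V(\xi_s+\delta u)-V(\xi_s)}\delta\\
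&\le\frac{V(\xi_t+\delta u)-V(\xi_t)}\delta+o(1),
\end{align*}
uniformly in $u\in\bar J$ and in those $s\in\beta(t)$ for which $V(\xi_s)<\infty$. The first inequality is convexity. The second uses the continuity of $V$ in the interior of its domain and its lower semicontinuity at $\xi_t$. By Dini's theorem, the last quotient tends to $U_t(u)+k_t\cdot u$ uniformly on $\bar J$ as $\delta\to0$. Together with \eqref{leb}, this shows that
$$
\Gamma_{\beta(t)}(\zeta)\le w\int_{\beta(t)}U_t(\zeta_s)\,ds+o(1),
$$
uniformly over paths with values in $J$.

By (F2), $Z^{\beta(t)}$ converges in law to a Brownian motion $B$ with covariance $\Sigma_t$. Let $O'$ be the open ball with the same centre as $O_t$ and half its radius. For $\tau\ge\sup_{u\in J}|u|$, the portmanteau theorem gives
$$
\liminf_{\eps\to0}q_\eps(\beta(t))\ge\inf_{u\in O_t}\E\Big[e^{-p\int_0^\tau U_t(u+B_s)ds};\ u+B_s\in J\ \forall s\le\tau,\ u+B_\tau\in O'\Big].
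$$
The expectation is $P_\tau\mathbf 1_{O'}(u)$, where $(P_s)$ is the Dirichlet semigroup on $J$ associated with $-\frac12\nabla\cdot\Sigma_t\nabla+pU_t$. The potential is bounded on $J$. The lowest eigenvalue $\lambda_J$ is therefore simple and isolated, with a positive continuous normalized eigenfunction $f$. Since $P_1$ is bounded from $L^2$ to $L^\infty$, we have $e^{\lambda_J\tau}P_\tau\mathbf 1_{O'}\to f\int_{O'}f$ uniformly. Also, $\inf_J\lambda_J=p^{2/3}\cE_t$ by Proposition \ref{struct.prop}.iv. Consequently
$$
\limsup_{\tau\to\infty}\limsup_{\eps\to0}\psi_\eps(t)\le p^{2/3}\cE_t,\qquad\text{where }\ \psi_\eps(t):=-\frac{\log q_\eps(\beta(t))}{w|\beta(t)|}.
$$
By \eqref{rough},
$$
-\frac1w\sum_\beta\log q_\eps(\beta)=\int_0^T\psi_\eps\,dt\le\int_0^T(\psi_\eps\wedge C_\eta)\,dt+C_1\eta\,|\kappa|((0,T]).
$$
Apply Fatou's lemma as $\eps\to0$ and again as $\tau\to\infty$, and finally let $\eta\to0$. In view of \eqref{prod},
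\begin{equation}\label{lower}
\liminf_{\eps\to0}w^{-1}\log\E^*[F]\ge-p^{2/3}\bar\cE .
\end{equation}

\medskip
Step 4: an upper bound which is uniform over $\mathcal A_\eps$. Fix $\delta\in(0,1/2)$. We shall construct events $\Omega_\eps$ such that $w^{-1}\log\PP^*[\Omega_\eps^c]\to-\infty$ and
\begin{equation}\label{upper}
\limsup_{\eps\to0}w^{-1}\log\sup_{\Q\in\mathcal A_\eps}\E^\Q[F;\Omega_\eps]\le-(1-2\delta)p^{2/3}\bar\cE+\delta .
\end{equation}
By (R) and Dini's theorem, there is $N$ such that
$$
\Sigma^N_t:=A+\int_{1/N<|u|\le N}uu^\top e^{y_t\cdot u}\nu(du)\ge(1-\delta)\Sigma_t\qquad\text{for all }t.
$$
Call a jump of $Z^\beta$ \emph{moderate} if $1/N<w|\Delta Z^\beta|\le N$. Let $K^\beta_s$ be the sum of $\Delta Z^\beta(\Delta Z^\beta)^\top$ over the moderate jumps up to time $s$. Then $\E^*K^\beta_s=\int_0^s(\Sigma^N_{a+s'/w}-A)\,ds'$. Put
$$
\Omega^\beta=\Big\{\sup_{s\le w|\beta|}|K^\beta_s-\E^*K^\beta_s|\le w^{-1/4}\Big\},\qquad\Omega_\eps=\bigcap_\beta\Omega^\beta .
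$$
Under $\PP^*$, each entry of $K^\beta-\E^*K^\beta$ is a compensated Poisson sum whose jumps and variance are $O(w^{-2})$. Bernstein's maximal inequality and a union bound give $\PP^*[\Omega_\eps^c]\le Cw\exp(-w^{3/2}/C)$ for each fixed $\tau$.

By \eqref{F} and independence of increments, $\E^\Q[F;\Omega_\eps]\le\prod_\beta\bar q_\eps(\beta)$ for all $\Q\in\mathcal A_\eps$, where
$$
\bar q_\eps(\beta)=\sup_{\Q\in\mathcal A_\eps}\sup_{u\in\R^n}\E^\Q\Big[\exp\Big\{-p\int_0^{w|\beta|}U_{a+s/w}(u+Z^\beta_s)\,ds\Big\};\ \Omega^\beta\Big]\le1 .
$$
Let $t$ be regular and $\beta=\beta(t)$. We claim that for every $\rho>0$,
\begin{equation}\label{block}
\limsup_{\eps\to0}\bar q_\eps(\beta)\le C(\rho\tau)^{n/2}e^{-(1-2\delta)p^{2/3}\cE_t(\tau-1)}+Ce^{-\rho^2\tau/C},
\end{equation}
with $C$ independent of $\rho$ and $\tau$.

Choose a subsequence, measures $\Q=\Q_\eps$ and points $u=u_\eps$ which realize the upper limit. We may assume that $\Q[\Omega^\beta]$ is bounded away from zero, since otherwise this limit vanishes. By (F1), $K^\beta_s$ is a Poisson sum under $\Q$ as well. It has a.s.\ finitely many terms, all bounded, so its mean is finite. The variance of each of its entries is at most $N^2w^{-2}\operatorname{tr}\E^\Q K^\beta_s$. By Chebyshev's inequality, for a large constant $C'$ the event
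$$
|K^\beta_s-\E^\Q K_s^\beta|\le C'w^{-1}\big(\operatorname{tr}\E^\Q K^\beta_s\big)^{1/2}
$$
must intersect $\Omega^\beta$. Therefore
$$
|\E^\Q K^\beta_s-\E^*K^\beta_s|\le w^{-1/4}+C'w^{-1}\big(\operatorname{tr}\E^\Q K^\beta_s\big)^{1/2}.
$$
It follows that $\E^\Q K^\beta_s$ is bounded, and then that $\E^\Q K^\beta_s\to s(\Sigma^N_t-A)$ for each $s\le\tau$.

Let $W$ be the sum of the centred Gaussian part of $Z^\beta$ under $\Q$ and of its $\Q$-compensated moderate jumps. Its jumps are at most $N/w$, and its covariance $sA+\E^\Q K^\beta_s$ tends to $s\Sigma^N_t$. By (F2), $W$ converges in law to a Brownian motion $B$ with covariance $\Sigma^N_t$. By (F1), $u+Z^\beta-W$ is independent of $W$. After conditioning on it, we only need to bound
$$
\sup_h\E\Big[\exp\Big\{-p\int_0^\tau U_{a+s/w}(h_s+W_s)\,ds\Big\}\Big],
$$
where $h$ runs through all deterministic c\`adl\`ag paths.

By Skorokhod's representation theorem we may assume that $W\to B$ uniformly, almost surely. Fix $\eta>0$ and write $t'=a+s/w$. On the event $\{\sup_s|W_s-B_s|\le\eta r/2\}$, subadditivity, homogeneity and Proposition \ref{struct.prop}.iii give
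$$
U_{t'}(h_s+\eta g_{t'}+B_s)\le U_{t'}(h_s+W_s)+\eta c_{t'} .
$$
This event does not depend on $h$, and its probability tends to one. The supremum above is thus at most
$$
o(1)+e^{p\eta\tau c_t+o(1)}\sup_h\E\Big[\exp\Big\{-p\int_0^\tau U_{t'}(h_s+B_s)\,ds\Big\}\Big].
$$
For small $\eps$ we have $\Sigma^N_t\ge(1-2\delta)\Sigma_{t'}$ throughout the block. The ground state energy is invariant under translations of the potential, so for every $h$ and a.e.\ $s$,
$$
\cE\big(\Sigma^N_t,\,pU_{t'}(h_s+\cdot)\big)\ge(1-2\delta)p^{2/3}\cE_{t'} .
$$
Since $t$ is a Lebesgue point, $\int_1^\tau\cE_{a+s/w}\,ds\to(\tau-1)\cE_t$. Lemma \ref{bm.lm} of the Appendix now yields \eqref{block}, on letting $\eps\to0$ and then $\eta\to0$.

Taking $\rho$ large in \eqref{block}, we obtain
$$
\limsup_{\tau\to\infty}\limsup_{\eps\to0}\frac{\log\bar q_\eps(\beta(t))}{w|\beta(t)|}\le-(1-2\delta)p^{2/3}\cE_t .
$$
The quotient is nonpositive, and its integral over $t$ is $w^{-1}\sum_\beta\log\bar q_\eps(\beta)$. Two applications of Fatou's lemma show that \eqref{upper} holds once $\tau$ is large enough.

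\medskip
Step 5: conclusion. We have $\PP^*\in\mathcal A_\eps$, $F\le1$ and $w^{-1}\log\PP^*[\Omega_\eps^c]\to-\infty$. Since $\delta$ is arbitrary, \eqref{lower} and \eqref{upper} give
$$
\lim_{\eps\to0}w^{-1}\log\E^*[F]=\lim_{\eps\to0}w^{-1}\log\E^*[F;\Omega_\eps]=-p^{2/3}\bar\cE .
$$
By \eqref{F}, this is the first expansion. It also gives the second one for $p=1$, and the upper bound in the second one for all $p$.

Let $p>1$, and let $\Q\in\mathcal S_\eps$ satisfy $m_p^\eps(\Q)<\infty$. Then $\varphi=d\Q/d\PP^*$ is a.s.\ positive on $\{F>0\}$. H\"older's inequality, applied to $F=(F\varphi^{1-p})^{1/p}(F\varphi)^{1-1/p}$ on $\Omega_\eps$, gives
$$
\E^*[F\varphi^{1-p}]\ge\frac{\E^*[F;\Omega_\eps]^p}{\E^\Q[F;\Omega_\eps]^{p-1}} .
$$
The event $\Omega_\eps$ does not depend on $\Q$, and $\E^\Q[F;\Omega_\eps]$ is linear in $\Q$. Hence \eqref{upper} remains true with $\mathcal S_\eps$ in place of $\mathcal A_\eps$. We conclude that
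$$
\liminf_{\eps\to0}\frac1w\log\inf_{\Q\in\mathcal S_\eps}\frac{m^\eps_p(\Q)}{e^{pv/\eps}}\ge-p\cdot p^{2/3}\bar\cE+(p-1)\big((1-2\delta)p^{2/3}\bar\cE-\delta\big).
$$
As $\delta\to0$, the right-hand side tends to $-p^{2/3}\bar\cE$.
\end{proof}

\begin{remark}
If $V$ is differentiable at $\xi_t$, then $U_t=0$ and $\cE_t=0$. If $k_t$ is not an extreme point of $\partial V(\xi_t)$, then $U_t(u)\ge|e\cdot u|$ for some $e\ne0$, and $\cE_t>0$. When the second case occurs on a set of times of positive measure, the relative variance of every state-independent sampler grows faster than any power of $1/\eps$. Theorem \ref{second.thm} makes no claim when the tilt reaches the boundary of $\dom G$, or for concave log-payoffs which are not of the form (B).
\end{remark}

\section{Examples}\label{ex.sec}

In this section all initial prices are equal to $1$.

\paragraph{Basket and Asian puts}
The log-payoffs
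$$
\log\Big(K-\sum_{i=1}^ne^{x^i_T}\Big)^+\qquad\text{and}\qquad\log\Big(K-\frac1T\int_0^Te^{x_t}dt\Big)^+
$$
are concave and bounded above. They are continuous for the uniform norm on the open set where they are finite. Assumption (H) thus holds as soon as one path of finite cost is strictly in the money. In that case Theorem \ref{first.thm} applies in any L\'evy model, including Merton's. It covers the continuously sampled Asian put directly, whereas Section 4 of the preprint \cite{GT} motivates the proxy for this option by an appeal to discrete sampling.

\paragraph{Geometric Asian call under heavy tails}
Let $X$ be a spectrally negative stable process of index in $(1,2)$, with a drift. Then $\dom G=[0,\infty)$, so both standing assumptions of \cite{GT} on the process fail. The log-payoff
$$H(x)=\log\Big(\exp\Big\{\frac1T\int_0^Tx_t\,dt\Big\}-K\Big)^+$$
is concave and at most $\frac1T\int_0^Tx_t\,dt$, whence $v\le\Lambda(dt/T)<\infty$. Since $L$ is finite everywhere, a steep linear path serves as $x^\circ$. Theorem \ref{first.thm} applies.

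\paragraph{Down-and-out Asian put}
Let $n=1$, let $X$ be nondegenerate, and suppose that $e^X$ is a martingale. Then $G(0)=G(1)=0$, and $G$ has its minimum at some $\lambda_0\in(0,1)$. Suppose also that $G(\lambda)/(1+|\lambda|)\to\infty$ as $\lambda$ decreases to the left end of $\dom G$. This holds in the Black--Scholes, Merton, Kou and variance gamma models.

Consider the Asian put which is cancelled if the price falls below $\ell\in(0,1)$. It has the form in (B), where $H_0$ is the Asian log-payoff, $b=0$, and $V$ is zero on $[\log\ell,\infty)$ and infinite elsewhere.

For $c>0$, let $\lambda_c<\lambda_0$ solve $G(\lambda_c)=G(\lambda_0)+c(1-\ell)$, and put
$$
t_c=\int_{\lambda_c}^{\lambda_0}\frac{d\lambda}{G(\lambda)-G(\lambda_0)+c\ell},\qquad
K_c=\ell\Big(1-\frac{t_c}T\Big)+\frac{1+\lambda_0-\lambda_c}{cT}.
$$

\begin{proposition}
If $t_c<T$ and the strike is $K_c$, then (H), (R) and (B) hold, and
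$$
\bar\cE=|\alpha_1|\,(T-t_c)\Big(\frac{G''(\lambda_0)\,c^2\ell^2}{2}\Big)^{1/3}>0,
$$
where $\alpha_1\approx-2.338$ is the largest zero of the Airy function. Every strike $K>\ell$ sufficiently close to $\ell$ is of this form.
\end{proposition}
\begin{proof}
Solve $\dot y=G(y)-G(\lambda_0)+c\ell$ with $y_0=\lambda_c$. The solution reaches $\lambda_0$ at time $t_c$, and we set $y=\lambda_0$ from then on. Define $\theta^*$ by $\theta^*([t,T])=y_t$, and put $x^*_t=\int_0^tG'(y_s)\,ds$.

On $[0,t_c]$ we have $\ddot y=G'(y)\dot y$ and $\dot y_0=c$, so $\dot y=ce^{x^*}$. Thus $e^{x^*}$ decreases from $1$ to $\ell$ on $[0,t_c]$ and equals $\ell$ afterwards. Its time average is $K_c-1/(cT)$. It follows that $H_0$ is differentiable at $x^*$, with $\theta_0(dt)=-ce^{x^*_t}dt$, and that
$$
\kappa=\theta_0-\theta^*=-c\ell\,\mathbf 1_{(t_c,T)}\,dt-\lambda_0\delta_T .
$$
Since $L(0)=-G(\lambda_0)<\infty$, assumption (H) holds with $x^\circ=(1-\delta)x^*$ for small $\delta$.

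Every continuous path $x\ge\log\ell$ satisfies $\langle\kappa,x-x^*\rangle\le0$. By concavity of $H_0$, this gives $\widehat H(\theta^*)=H(x^*)-\langle\theta^*,x^*\rangle$. Moreover $\Lambda(\theta^*)=\langle\theta^*,x^*\rangle-I(x^*)$. Hence $\widehat H(\theta^*)+\Lambda(\theta^*)\le v$, so $\theta^*$ is the optimal parameter, and (R) and (B) hold.

For $t<t_c$ we have $U_t=0$. For $t>t_c$ we have $U_t(u)=c\ell u$ if $u\ge0$ and $U_t(u)=\infty$ otherwise. The lowest Dirichlet eigenvalue of $-\frac12G''(\lambda_0)\partial_u^2+c\ell u$ on $(0,\infty)$ is $|\alpha_1|(G''(\lambda_0)c^2\ell^2/2)^{1/3}$, which gives the formula for $\bar\cE$.

Finally, the growth condition on $G$ implies $(\lambda_0-\lambda_c)/c\to0$ as $c\to\infty$. Therefore $t_c\to0$ and $K_c\to\ell$. Since $K_c$ is continuous in $c$ and exceeds $\ell$ when $t_c<T$, the last assertion follows.
\end{proof}

\section*{Appendix}

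The proof below uses a standard localization from the theory of Schr\"odinger semigroups \cite{Si} to pass from an $L^2$ bound to a pointwise one.

\begin{lemma}\label{bm.lm}
Let $B$ be a Brownian motion in $\R^n$ started at $0$, with positive definite covariance $\Sigma$. Let $(s,u)\mapsto\mathcal U_s(u)\in[0,\infty]$ be Borel, and let $e$ be a measurable function with $0\le e_s\le\cE(\Sigma,\mathcal U_s)$ for a.e.\ $s$. Then, for $\tau\ge2$ and $\rho>0$,
$$
\E\Big[e^{-\int_0^\tau\mathcal U_s(B_s)ds}\Big]\le C(\rho\tau)^{n/2}e^{-\int_1^\tau e_s\,ds}+Ce^{-\rho^2\tau/C},
$$
where $C$ depends only on $\Sigma$.
\end{lemma}
\begin{proof}
Let $O$ be the open ball with centre $0$ and radius $\rho\tau$. The second term bounds the probability that $B$ leaves $O$ by time $\tau$. For an integer $j$, put
$$
\phi_s(u)=\E\Big[e^{-\int_s^\tau(\mathcal U_{s'}\wedge j)(B_{s'})ds'};\ B\text{ stays in }O\text{ on }[s,\tau]\ \Big|\ B_s=u\Big].
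$$
By the Feynman--Kac formula for bounded potentials, $\phi$ is the weak solution of
$$\partial_s\phi+\tfrac12\nabla\cdot\Sigma\nabla\phi=(\mathcal U_s\wedge j)\phi$$
in $O$, with zero boundary values and $\phi_\tau=1$. Let $e^j_s$ be the lowest Dirichlet eigenvalue in $O$ for the potential $\mathcal U_s\wedge j$. The energy identity gives $\frac d{ds}\|\phi_s\|_2^2\ge2e^j_s\|\phi_s\|_2^2$, whence
$$\|\phi_1\|_2\le|O|^{1/2}e^{-\int_1^\tau e^j_s\,ds}.$$
The density of $B_1$ is square integrable, so the paths which stay in $O$ contribute at most $C\|\phi_1\|_2$.

By monotone convergence, it remains to check that the increasing limit of $e^j_s$ is at least $\cE(\Sigma,\mathcal U_s)$. If this limit is finite, the normalized eigenfunctions are bounded in $W^{1,2}_0(O)$. By Rellich's theorem, a subsequence converges weakly in this space, strongly in $L^2$ and almost everywhere. Its limit has unit $L^2$ norm. By weak lower semicontinuity and Fatou's lemma, its energy for the potential $\mathcal U_s$ is at most $\lim_je^j_s$.
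\end{proof}

\end{document}
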